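\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Veff}{V_{\rm eff}}
\newcommand{\tl}{\tilde\lambda}

\begin{document}

\title{Counting the Metastable States of\\ Glassy Random Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recurrence relations of a hermitian one-matrix model are the stationarity
conditions of an effective potential. This paper counts its stable stationary
points when the recurrence is cut off after $L$ terms. They correspond to the
stable equilibria of $L$ charges of the Dyson gas. For a confining polynomial
potential of degree $2p$ with $r$ repulsive logarithmic terms there are at most
$\binom{L+p+r-1}{L}$ of them, and this is sharp. No convexity is assumed. The
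bound comes from a sum rule linking them to the complex equilibria in the upper
half-plane.

For a confining quartic potential all stationary points form one ordered chain,
each has at most one unstable direction, and there are at most $2L+1$ of them.
For the double well $x^4/4-x^2/2$ with coupling $1/N$ there are exactly $2L+1$
when $(L-1)/N\le1/15$. As $N\to\infty$ with $L/N\to T$, their number is
$2\kappa(T)L+o(L)$ for $1/15<T<1/4$, where $\kappa(T)\in(0,1)$ is given by an
elliptic integral, and it is eventually one for $T>1/4$.
\end{abstract}

PACS: 02.10.Yn, 02.30.Gp, 61.43.Fs

\section{Introduction}

In a symmetric double-well matrix model the large $N$ recurrence relations admit
a continuum of solutions \cite{bdjt,deo}. Deo \cite{deo} reads this as a sign of
glassiness, displays solutions found by numerically minimizing an effective
potential $\Veff$, and leaves open how rugged the landscape is. Ref.~\cite{bdjt}
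had already raised the matter of its local minima. Ref.~\cite{deo2} finds
exponentially many limiting moment sequences and suggests that they may be
metastable states. I ask a finite version of the question. If $\Veff$ is cut off
after $L$ terms by setting $R_L=0$, how many stationary points can it have, and
how many of them can be stable?

A known change of variables turns this into a question about $L$ logarithmic
charges on a line. Stieltjes counted such equilibria when the energy is convex
between fixed repelling charges, and Heine counted the complex ones
\cite{szego,shapiro}; see also \cite{mmm,bcg}. For a polynomial potential of
degree $2p$, Masoero and Shapiro \cite{ms} recently proved that there are exactly
$\binom{L+2p-2}{L}$ complex equilibria, with multiplicity. This number, of order
$L^{2p-2}$, is the best general bound I know of for the real or the stable ones.
Section~\ref{sum} shows that the true maximum for stable equilibria is
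$\binom{L+p-1}{L}$, of order $L^{p-1}$, and also covers Penner terms.
Section~\ref{quartic} treats all equilibria of a confining quartic potential,
where the bound $\binom{L+2}{2}$ drops to $2L+1$. Section~\ref{well} counts them
for the symmetric double well, exactly in deep wells and asymptotically at every
other noncritical coupling.

\section{Notations and Conventions}\label{note}

The potential is
\begin{equation}\label{pot}
V(x)=V_0(x)-\sum_{a=1}^r t_a\ln|x-\beta_a| ,\qquad q=p+r .
\end{equation}
Here $V_0$ is a real polynomial of degree $2p\ge2$ with positive leading
coefficient, the $\beta_a$ are distinct real numbers, $t_a>0$, and $r=0$ is
allowed. Fix $N>0$ and an integer $L\ge1$, and put $\tau=1/N$. Let $J$ be the
symmetric tridiagonal matrix with real diagonal entries $S_0,\dots,S_{L-1}$ and
off-diagonal entries $\sqrt{R_1},\dots,\sqrt{R_{L-1}}$, where $R_n>0$. When no
$\beta_a$ is an eigenvalue of $J$, define
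\begin{equation}
\Veff=\Tr V(J)-\sum_{n=1}^{L-1}\frac nN\ln R_n .
\end{equation}
For $V=\sigma x+\frac\mu2x^2+\frac g4x^4$ this is the effective potential of
refs.~\cite{bdjt,deo} with $R_0=R_L=0$. Its stationarity conditions are
\begin{align*}
n/N&=R_n[\mu+g(R_{n+1}+R_n+R_{n-1}+S_n^2+S_{n-1}^2+S_{n-1}S_n)],&&1\le n<L,\\
0&=\sigma+\mu S_n+g[R_{n+1}(S_{n+1}+2S_n)+R_n(2S_n+S_{n-1})+S_n^3],&&0\le n<L .
\end{align*}
A \emph{solution} is a stationary point of $\Veff$. It is \emph{stable} if the
Hessian is positive semidefinite, \emph{unstable} otherwise, and
\emph{degenerate} if the Hessian is singular. Every local minimum is stable.

Let $\lambda_1<\dots<\lambda_L$ be the eigenvalues of $J$, and $w_i$ the squared
last components of its unit eigenvectors. It is classical that
$(R,S)\mapsto(\lambda,w)$ is a diffeomorphism onto the product of the ordered
configurations and the open simplex, and that
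$\prod_n R_n^n=\prod_iw_i\prod_{i<j}(\lambda_i-\lambda_j)^2$; see \cite{de} and
\cite[Section 2]{krv}. Hence
\begin{equation}\label{energy}
\Veff=E(\lambda)-\tau\sum_i\ln w_i,\qquad
E(\lambda)=\sum_iV(\lambda_i)-2\tau\sum_{i<j}\ln|\lambda_i-\lambda_j| .
\end{equation}
The term in $w$ has one stationary point, a nondegenerate minimum. So solutions
correspond to stationary points of $E$, local minima correspond to local minima,
and the numbers of negative and zero Hessian eigenvalues agree. From now on a
solution is identified with its $\lambda$. For $L=N$, $NE$ is the action of the
Dyson gas of the matrix model.

Inequalities between vectors are meant componentwise, and $e=(1,\dots,1)$. The
Hessian $H$ of $E$ is given by
\begin{equation}\label{hess}
\xi\cdot H\xi=\sum_iV''(\lambda_i)\xi_i^2
+2\tau\sum_{i<j}\frac{(\xi_i-\xi_j)^2}{(\lambda_i-\lambda_j)^2}.
\end{equation}
Its off-diagonal entries are negative. By the Perron--Frobenius theorem its
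lowest eigenvalue is simple and has a positive eigenvector, the \emph{ground
state}. If $H$ is positive definite then $H^{-1}e>0$. Also, for two ordered
configurations,
\begin{equation}\label{comp}
\lambda\ge\lambda'\ \text{ and }\ \lambda_i=\lambda_i'
\quad\Longrightarrow\quad\partial_iE(\lambda)\le\partial_iE(\lambda'),
\end{equation}
because $1/(\lambda_i-\lambda_j)$ increases with $\lambda_j$ on either side of
$\lambda_i$.

\section{A Sum Rule for the Stable Solutions}\label{sum}

Add a complex source $h$ to the equations $\nabla E=0$ and allow complex
positions:
\begin{equation}\label{bethe}
V'(z_i)-h=2\tau\sum_{j\ne i}\frac1{z_i-z_j},\qquad i=1,\dots,L .
\end{equation}
Call a solution of eq.~(\ref{bethe}) \emph{upper} if $\im z_i>0$ for all $i$. Let
$\mathcal N_+$ be the number of upper solutions at $h=0$, counted up to
permutation and with multiplicity. Let $\mathcal N_{\rm st}$ be the number of
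stable solutions.

\begin{theorem}\label{main}
For every potential (\ref{pot}) and all $L$ and $N$,
\begin{equation}\label{rule}
\mathcal N_{\rm st}+\mathcal N_+\le\binom{L+q-1}{L},
\end{equation}
with equality if no stable solution is degenerate. If there are
$\binom{L+q-1}{L}$ local minima, then they are all nondegenerate. This is the
case whenever $V$ has $q$ local minima and $L/N$ is below a positive constant
depending only on $V$.
\end{theorem}

Potentials with $q$ local minima exist for all $p$ and $r$. Take $V_0$ with $p$
nondegenerate wells, place the $\beta_a$ away from its critical points, and take
the $t_a$ small. For $p=1$, which includes the Gaussian Penner model, Stieltjes'
convexity argument applies, so the new content is in $p\ge2$.

The proof uses an imaginary source to keep the charges off the real axis, a
device familiar from theorems of Lee--Yang type. The count can then be made at
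$\tau=0$. A weak coupling limit is also studied in ref.~\cite{ms}.

\subsection{Polynomial Form}

Put $\Pi(z)=\prod_a(z-\beta_a)$ and $A_h=\Pi\,(V'-h)$. The polynomial $A_h$ has
degree $d=2p+r-1$. For a monic polynomial $P$ of degree $L$ consider the
condition
\begin{equation}\label{div}
P\ \text{ divides }\ \tau\Pi P''-A_hP' .
\end{equation}
Setting the remainder to zero gives $L$ equations for the $L$ free coefficients
of $P$. They are polynomial in these coefficients and in $(\tau,h)$.

For $\tau>0$, condition (\ref{div}) is eq.~(\ref{bethe}) for the roots of $P$.
Indeed, at a root of order $n\ge2$ different from the $\beta_a$, the polynomial
$\tau\Pi P''-A_hP'$ would vanish to order exactly $n-2$. At a root $\beta_a$ of
order $n\ge1$ it would vanish to order exactly $n-1$, since
$n(\tau(n-1)+t_a)\ne0$. So the roots are simple and avoid the $\beta_a$, and then
$P''(z_i)/P'(z_i)=2\sum_{j\ne i}(z_i-z_j)^{-1}$.

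The roots stay bounded when $(\tau,h)$ does. Otherwise take a sequence whose
largest root modulus $\rho$ tends to infinity. A subsequence of
$\rho^{-L}P(\rho z)$ converges to a monic $P_\infty$ with a root on the unit
circle. By (\ref{div}), $P_\infty$ divides $z^dP_\infty'$, which forces all its
roots to be zero, a contradiction.

For fixed parameters the solutions of (\ref{div}) therefore form a compact affine
variety, that is, a finite set. Under a small change of parameters all solutions
stay near the old ones, and the total multiplicity near each old one is conserved
\cite[Chapter 5]{gh}.

\subsection{An Imaginary Source}

\begin{lemma}\label{upper}
For $\tau\ge0$ and $h=i\epsilon$ with $\epsilon>0$, exactly $\binom{L+q-1}{L}$
solutions of (\ref{div}), with multiplicity, have all their roots in the open
upper half-plane.
\end{lemma}

\begin{proof}
Suppose all the roots lie in the closed upper half-plane and $z_i$ is real. For
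$\tau>0$ the left side of eq.~(\ref{bethe}) has imaginary part $-\epsilon$ while
the right side has nonnegative imaginary part, which is impossible. For $\tau=0$,
condition (\ref{div}) says that every root of $P$ is a zero of $A_h$, and $A_h$
has no real zero. The number in question is thus locally constant in
$(\tau,\epsilon)$, hence constant.

Take $\tau=0$ and $\epsilon$ large. Then $A_h$ has $r$ zeros
$\beta_a+(it_a+o(1))/\epsilon$, and $2p-1$ large zeros with arguments close to
$(\pi/2+2\pi j)/(2p-1)$, $0\le j\le 2p-2$. All are simple, and exactly $r+p=q$
lie in the upper half-plane. There are $\binom{L+q-1}{L}$ monic polynomials of
degree $L$ with roots among these $q$ points.

Each of them is a simple solution. Write $A_hP'=BP$, and let $\dot P$, of degree
less than $L$, solve the linearized equations. Then
$A_h(\dot P/P)'=(A_h\dot P'-B\dot P)/P$ is a polynomial. If $\dot P\ne0$, then
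$(\dot P/P)'$ has a pole of order at least two, which a simple zero of $A_h$
cannot cancel. So $\dot P=0$.
\end{proof}

\subsection{Removing the Source}

Fix $\tau>0$ and let $\epsilon\downarrow0$. The upper solutions approach
solutions at $h=0$ that lie in the closed upper half-plane. If such a limit has
one real position, the imaginary part of eq.~(\ref{bethe}) shows that all its
positions are real. The upper limits account for exactly $\mathcal N_+$ of the
solutions in Lemma~\ref{upper}. It remains to see how many tend to a given real
solution $\lambda$. Let $\xi$ be its unit ground state.

\emph{(i) None, if $\lambda$ is unstable.} Suppose upper solutions $z$ tend to
$\lambda$, and put $y=\im z>0$. The imaginary part of $\nabla E(z)=i\epsilon e$
reads $Hy+o(|y|)=\epsilon e$. A limit $v$ of $y/|y|$ therefore satisfies $v\ge0$
and $Hv\ge0$. Pairing with $\xi$ shows that the lowest eigenvalue of $H$ is
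nonnegative.

\emph{(ii) Exactly one, if $H$ is positive definite.} The only nearby solution is
$z=\lambda+i\epsilon H^{-1}e+O(\epsilon^2)$. It is simple and upper.

\emph{(iii) At least one, if $\lambda$ is stable and degenerate.} Now $\ker H$ is
spanned by $\xi$, and $\xi\cdot e>0$. By the implicit function theorem the
equations $\nabla E(z)=he$ and $\xi\cdot(z-\lambda)=s$ define analytic functions
\[
z(s)=\lambda+s\xi+O(s^2),\qquad h(s)=\alpha s^n+O(s^{n+1}),\qquad n\ge2,
\]
which are real for real $s$. Here $\alpha\ne0$ for some finite $n$, because the
solutions at $h=0$ are isolated. The equation $h(s)=i\epsilon$ has a small root
with argument near $\pi/(2n)$ if $\alpha>0$, and near $3\pi/(2n)$ if $\alpha<0$.
For this root $z(s)$ is upper.

\emph{(iv) At least two, if $\lambda$ is a degenerate local minimum.} Since
$\frac{d}{ds}E(z(s))=h(s)\,e\cdot z'(s)$, the order $n$ is odd and $\alpha>0$.
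Then $n\ge3$, and the root with argument near $5\pi/(2n)$ gives a second upper
solution.

These four cases prove Theorem~\ref{main} except for its last sentence.

\subsection{Sharpness}

Let $\zeta_1,\dots,\zeta_q$ be local minima of $V$. Choose $\delta>0$ so that the
intervals $[\zeta_a-3\delta,\zeta_a+3\delta]$ are disjoint and contain no pole
and no other zero of $V'$. The zeros $\theta_i$ of the Hermite polynomial $He_n$
satisfy $|\theta_i|<2\sqrt n$ and
$\sum_{j\ne i}(\theta_i-\theta_j)^{-1}=\theta_i/2$ \cite{szego}.

Given occupation numbers $n_1+\dots+n_q=L$, let $\lambda^\pm$ consist of the
points $\zeta_a\pm2\delta+\delta\theta_i/(2\sqrt{n_a})$, using the zeros of
$He_{n_a}$ in the $a$th well. In these configurations the repulsive force on each
charge is $O(L/N)$, while $\pm V'$ is bounded below by a positive constant. For
small $L/N$ we thus have $\nabla E(\lambda^-)<0<\nabla E(\lambda^+)$. By
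(\ref{comp}), a minimizer of $E$ among ordered configurations with
$\lambda^-\le\lambda\le\lambda^+$ touches none of the constraints. It is a local
minimum with the given occupation numbers. There are $\binom{L+q-1}{L}$ choices
of these, which completes the proof of Theorem~\ref{main}. \qed

\section{All Solutions of the $M^4$ Matrix Model}\label{quartic}

\begin{theorem}\label{chain}
Let $V=\sigma x+\frac\mu2x^2+\frac g4x^4$ with $\sigma,\mu$ real and $g>0$. For
all $L$ and $N$ the following hold.
\begin{enumerate}
\item[(a)] Two distinct solutions satisfy $\lambda<\tl$ or $\tl<\lambda$, so the
solutions form a chain.
\item[(b)] At a solution, $H$ has at most one nonpositive eigenvalue.
\item[(c)] Each unstable solution has a stable neighbour on both sides in the
chain. Between two local minima lies a solution that is not a local minimum.
\end{enumerate}
Consequently there are at most $2L+1$ solutions. If none is degenerate, minima
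and saddles of index one alternate along the chain.
\end{theorem}

For a solution put $P(z)=\prod_i(z-\lambda_i)$ and $F=\tau P'/P$. Expanding in
partial fractions gives the finite Schwinger--Dyson equation
\begin{equation}\label{sd}
\tau F'+F^2-V'F+b=0,\qquad
b(z)=\tau\sum_i\bigl[\mu+g(z^2+z\lambda_i+\lambda_i^2)\bigr].
\end{equation}
Equivalently, the rapidly decaying function $\psi=Pe^{-V/(2\tau)}$ satisfies
\begin{equation}\label{schr}
\psi''=U\psi,\qquad 4\tau^2U=V'^2-4b-2\tau V'' .
\end{equation}
One more identity is needed. For $\xi\in\mathbb R^L$ let
\begin{equation}\label{gam}
u(x)=1+\sum_i\frac{\xi_i}{\lambda_i-x},\qquad
\gamma=\tau\frac{(\psi^2u')'}{\psi^2}=\tau u''+(2F-V')u' .
\end{equation}
Near $\lambda_i$ we have
$2F-V'=2\tau/(x-\lambda_i)-H_{ii}(x-\lambda_i)+O((x-\lambda_i)^2)$. It follows
that the rational function $\gamma$ has at most simple poles, with residue
$-(H\xi)_i$ at $\lambda_i$. At infinity $\gamma=O(x)$.

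\begin{proof}[Proof of (a)]
This is a Sturm comparison; for interlacing results in the classical
Heine--Stieltjes setting see \cite{branden}. The difference $\tilde U-U$ is an
affine function. It is not zero, since two decaying solutions of one equation
(\ref{schr}) are proportional. Call the $L+1$ components of
$\mathbb R\setminus\{\tl_j\}$ the nodal intervals of $\tilde\psi$. By Sturm's
theorem $\psi$ vanishes inside each nodal interval on which $\tilde U\ge U$. The
same holds with the two solutions exchanged. As $\psi$ and $\tilde\psi$ have only
$L$ zeros, $\tilde U-U$ must change sign.

Say $\tilde U-U$ is positive to the left of $x_0$ and negative to the right. If
$\tl_i\le x_0$, then $\psi$ has at least $i$ zeros below $\tl_i$. If
$\lambda_i\ge x_0$, then $\tilde\psi$ has at least $L-i+1$ zeros above
$\lambda_i$. Otherwise $\lambda_i<x_0<\tl_i$. In each case $\lambda_i<\tl_i$.
\end{proof}

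\begin{proof}[Proof of (b)]
Let $H\xi=-\omega\xi$ with $\omega\ge0$ and $\xi\ne0$. It suffices to show that
the entries of $\xi$ do not change sign, for then $\xi$ is a multiple of the
ground state. The smooth function $W=\psi^2u'$ tends to zero at $\pm\infty$, and
\[
W(\lambda_i)=\xi_i\,\psi'(\lambda_i)^2,\qquad \tau W'=\psi^2\gamma,\qquad
\gamma=(\text{affine function})+\omega\sum_i\frac{\xi_i}{x-\lambda_i}.
\]
If $\omega=0$, then $W'$ changes sign at most once, so $W$ has one sign.

If $\omega>0$, let $n$ be the number of nonzero $\xi_i$. Then $\gamma$ has $n$
poles and at most $n+1$ zeros. At each pole $|W|$ has a positive strict local
minimum. Hence $W'$ changes sign in each of the $n+1$ intervals into which the
poles divide the line. It does so at least twice in an interval at whose ends $W$
has opposite signs. There is therefore no such interval.
\end{proof}

\begin{proof}[Proof of (c)]
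The energy $E$ has compact sublevel sets and finitely many stationary points, so
every trajectory of $\dot\lambda=-\nabla E$ converges to a solution. By
(\ref{comp}) and Kamke's theorem this flow preserves the componentwise order, and
a trajectory with positive initial velocity is nondecreasing
\cite[Chapter 3]{smith}.

Let $\lambda$ be unstable with ground state $\xi$, and let $s>0$ be small. The
velocity at $\lambda+s\xi$ is positive. That trajectory increases and stays below
every solution above $\lambda$, so it converges to the next solution $\tl$ in the
chain. If $\tl$ were unstable, the trajectory from $\tl-s\tilde\xi$ would decrease
while staying above the first one, which is impossible. The other side of
$\lambda$ is treated alike.

The ordered configurations between two local minima form a connected invariant
set. If all solutions in it were local minima, their basins would split it into
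two or more disjoint, nonempty, relatively open sets. This proves (c).

By Theorem~\ref{main} there are at most $L+1$ stable solutions, and by (c) at
most $L$ unstable ones.
\end{proof}

I record two formulas for a pair of solutions $\lambda<\tl$. By eq.~(\ref{sd}),
$\tilde b-b=g\tau m(z-x_0)$, where
\[
m=\sum_i(\tl_i-\lambda_i)>0,\qquad x_0=-\frac1m\sum_i(\tl_i^2-\lambda_i^2).
\]
Subtracting the two equations (\ref{sd}) gives
\begin{equation}\label{pair}
(V'-F-\tilde F)\phi-\tau\phi'=g(z-x_0),\qquad
\phi=\frac{\tilde F-F}{\tau m}
=\frac1m\sum_i\frac{\tl_i-\lambda_i}{(z-\lambda_i)(z-\tl_i)} .
\end{equation}
Because of the ordering, the last expression is an average. So $\phi$ and $\phi'$
are bounded at any fixed distance from the charges, however close the two
solutions are, and $x_0$ is bounded if the charges are.

Next choose $\xi$ in eq.~(\ref{gam}) so that $u=\tilde P/P$. Then
$\gamma=-gm(x-x_0)u$ by eq.~(\ref{schr}). Comparing residues, and expanding $u$ at
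infinity, gives
\begin{equation}\label{eig}
(H\xi)_i=gm(x_0-\lambda_i)\xi_i,\qquad\sum_i\xi_i=m .
\end{equation}

\section{The Number of Solutions in the Symmetric Double Well}\label{well}

Let $V=x^4/4-x^2/2$. The general case $\sigma=0$, $\mu<0$ reduces to this one by
rescaling $x$ and replacing $N$ by $N\mu^2/g$. For $1/15\le T<1/4$ define $c>0$
and a cubic $Q$ by
\[
c^2=\frac{6-\sqrt{21+60T}}{15},\qquad Q(x)=x^3+3cx^2+(6c^2-2)x+10c^3-6c .
\]
If $T>1/15$, then $Q(-4c)=2c(1-15c^2)>0$ and $Q(\pm c)<0$. So $Q$ has three real
zeros $a_1<-4c<a_2<-c$ and $a_4>c$. Put
\begin{equation}\label{kappa}
T_-=\frac1{2\pi}\int_{a_1}^{a_2}\sqrt{(c-x)^3Q(x)}\,dx,\qquad
\kappa(T)=1-\frac{2T_-}{T}.
\end{equation}

\begin{theorem}\label{count}
Let $V=x^4/4-x^2/2$.
\begin{enumerate}
\item[(a)] If $(L-1)/N\le1/15$, there are exactly $2L+1$ solutions, all
nondegenerate. They are $L$ saddles and $L+1$ minima, one minimum for each number
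$k=0,\dots,L$ of negative charges.
\item[(b)] If $N\to\infty$ and $L/N\to T\in(1/15,1/4)$, there are
$2\kappa(T)L+o(L)$ solutions, of which $\kappa(T)L+o(L)$ are local minima. Here
$0<\kappa(T)<1$.
\item[(c)] If $N\to\infty$ and $L/N\to T\in(1/4,\infty)$, there is exactly one
solution for large $N$, and it has $S_n\equiv0$.
\end{enumerate}
\end{theorem}

By (b), the constant $1/15$ in (a) cannot be increased. Both thresholds are known
from the planar theory: the gap closes at $1/4$, and Shimamune's asymmetric
one-cut solution ends at $1/15$ \cite{shima,bdjt}. Planar two-cut solutions with
arbitrary fillings are also standard \cite{bde,mr}. The task here is to find how
many finite solutions lie over them.

The following consequence of the Plemelj formulas will be used repeatedly. Let
$Y$ be a real polynomial times $\sqrt{\prod_j(z-a_j)}$, with real $a_j$ and real
cuts. Suppose that $Y=V'-2T/z+O(z^{-2})$ and $\im Y(x+i0)\ge0$. Then $(V'-Y)/2$
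is the Cauchy transform of the measure $d\nu=\im Y(x+i0)\,dx/2\pi$, which has
mass $T$. Moreover
\begin{equation}\label{Phi}
\Phi(x)=V(x)-2\int\ln|x-s|\,d\nu(s)
\end{equation}
is constant on each cut and has derivative $Y$ on the rest of the line.

\subsection{Deep Wells}

To prove (a), take $T=1/15$, $c=1/\sqrt{15}$ and
\[
Y=(z+4c)(z-c)\sqrt{(z-c)(z-5c)}=V'(z)-\frac{2}{15z}+O(z^{-2}).
\]
The measure $\nu$ lives on $I=[c,5c]$. Let $y_1<\dots<y_L$ minimize $E$ among
configurations in $I$. The maximum principle argument for weighted Fekete points
\cite[Chapter III]{st} shows that no $y_i$ is an endpoint of $I$, as follows.

Consider
\[
v(z)=2\tau\sum_{j\ne i}\ln|z-y_j|-2\int\ln|z-s|\,d\nu(s).
\]
Since $\Phi$ is constant on $I$, the maximum of $v$ on $I$ is at $y_i$. Off $I$
the function $v$ is harmonic, and it is bounded above because
$(L-1)\tau\le1/15$. So $v\le v(y_i)$ everywhere. As $v$ is not constant in the
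upper half-plane, Hopf's lemma makes its normal derivative at $y_i$ nonzero. At
an endpoint of $I$ that derivative vanishes, together with the density of $\nu$.

Thus $y$ and its mirror image are local minima, with $k=0$ and $k=L$. For $0<k<L$
minimize $E$ among ordered configurations with
\[
\lambda_{k+j}\ge y_j\quad(1\le j\le L-k),\qquad
\lambda_{k+1-j}\le-y_j\quad(1\le j\le k).
\]
If $\lambda_{k+j}=y_j$, then
\[
\partial_{k+j}E(\lambda)
<V'(y_j)-2\tau\sum_{l\le L-k,\ l\ne j}\frac1{y_j-y_l}<\partial_jE(y)=0 .
\]
The first inequality uses (\ref{comp}) and drops the $k$ negative charges, which
push to the right. The second restores $y_{L-k+1},\dots,y_L$, which push to the
left. Increasing $\lambda_{k+j}$ would thus lower $E$, and the negative charges
behave symmetrically. So no constraint is touched, and we have a local minimum for
every $k$. Theorems~\ref{main} and \ref{chain} now give (a). \qed

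\subsection{Large $N$ Limits of Solutions}\label{limits}

From now on $N\to\infty$ and $\tau L\to T$, with $T>1/15$ and $T\ne1/4$. Take any
sequence of solutions. The identity $\sum_i\lambda_iV'(\lambda_i)=\tau L(L-1)$
bounds $\tau\sum_i\lambda_i^4$, and hence the coefficients of $b$. So $U>0$
outside a fixed interval. A decaying solution of eq.~(\ref{schr}) has no zero on
a half-line where $U>0$, so the charges stay bounded.

Along a subsequence $\tau\sum_i\delta_{\lambda_i}$ converges to a measure $\nu$.
By eq.~(\ref{sd}), $Y(z)=V'(z)-2\int d\nu(s)/(z-s)$ satisfies
\[
Y^2=\Delta=\Delta_0-(\text{affine function}),\qquad
\Delta_0(z)=z^6-2z^4+(1-4T)z^2 .
\]
So $\nu$ has density $\sqrt{\max(-\Delta,0)}/2\pi$, and nonreal zeros of $\Delta$
have even order. If the support has $n$ components, with endpoints $a_j$, then
$Y=\chi\sqrt{\prod_j(z-a_j)}$ with $\chi$ real and monic of degree $3-n$.
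Positivity of $\nu$ forces $\chi$ to alternate in sign from one component to the
next, so $n\le2$.

\emph{One cut.} Write it as $[S-2\sqrt R,S+2\sqrt R]$. The behaviour of $Y$ at
infinity gives the usual conditions
\[
T=R(3R+3S^2-1),\qquad S(6R+S^2-1)=0 .
\]
If $S\ne0$ then $T=R(2-15R)\le1/15$, which is excluded. So $S=0$ and
$\chi=z^2+2R-1$. Positivity requires $R\ge1/2$, hence $T>1/4$. In that case $R$ is
determined by $T$, and $Y$ has the nonreal zero $z_0=i\sqrt{2R-1}$.

\emph{Two cuts.} Now $\chi=z-y$ with $a_1<a_2\le y\le a_3<a_4$. By Rolle's theorem
$\Delta''=2(15z^4-12z^2+1-4T)$ has four real zeros, and $y$ lies between the
middle two. Hence $T<1/4$, these two zeros are $\pm c$, and $\Delta$ equals
\[
\Delta_y(z)=\Delta_0(z)-\Delta_0(y)-\Delta_0'(y)(z-y),\qquad|y|\le c .
\]

\begin{proof}[Proof of Theorem \ref{count}(c)]
For $T>1/4$ all sequences of solutions have the same one-cut limit. Suppose there
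are two solutions for infinitely many $N$, and evaluate eq.~(\ref{pair}) at $z_0$.
The left side tends to zero, while the right side has modulus at least $\im z_0$.
So the minimizer of $E$ is eventually the only solution. It is then invariant
under $S_n\to-S_n$.
\end{proof}

For the rest of this section $1/15<T<1/4$. Each $y\in[-c,c]$ does define a two-cut
measure $\nu_y$. To see this, note that $\Delta_c=(z-c)^3Q(z)$, which settles
$y=c$ and, by symmetry, $y=-c$. Next,
$\partial_y\Delta_y(x)=\Delta_0''(y)(y-x)$ is positive for $x<-c<y<c$. So
$\Delta_y(-4c)\le\Delta_c(-4c)<0$, and symmetrically $\Delta_y(4c)<0$. By convexity
$\Delta_y\ge0$ on $[-c,c]$. For $|y|<c$ this gives two simple zeros on each side
of the double zero $y$.

The origin always lies in the gap. The mass $f(y)$ of the left cut is continuous
and strictly decreasing, with
\[
f(-c)=T-T_-,\qquad f(0)=T/2,\qquad f(c)=T_->0 .
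\]
In particular $0<\kappa<1$.

\begin{lemma}\label{outlier}
If stable solutions converge to $\nu_y$, their charges accumulate only on the
support of $\nu_y$.
\end{lemma}

\begin{proof}
Suppose a charge tends to a point $x$ with $\Delta_y(x)>0$. Then $U>0$ on a fixed
neighbourhood of $x$, so this neighbourhood contains no other zero of $\psi$. The
force balance on that charge gives $Y(x)=0$ in the limit, a contradiction.

The only remaining point off the support is $y$, when $|y|<c$. Suppose $n\ge1$
charges tend to $y$. Let $\xi$ equal one on them and zero on the others. By
eq.~(\ref{hess}), $\xi\cdot H\xi=n(Y'(y)+o(1))$. The square root in $Y$ is negative
in the gap, so $Y'(y)<0$. This contradicts stability.
\end{proof}

\subsection{Separation of Stable Solutions}

\begin{lemma}\label{sep}
Let $\lambda<\tl$ be two sequences of stable solutions with the same limit
$\nu_y$. Then $m$ does not tend to zero. If $|y|<c$, their numbers $k$ and
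$\tilde k$ of negative charges differ for large $N$.
\end{lemma}

\begin{proof}
We may pass to subsequences, so let $x_0\to x_*$. It is enough to prove $x_*=y$,
first when $|y|<c$, and then when $|y|=c$ and $m\to0$. Indeed, if $x_*=y$, then
eq.~(\ref{pair}) and Lemma~\ref{outlier} give
$\phi\to\prod_{j=1}^4(z-a_j)^{-1/2}$ locally uniformly off the support.
Integrating around the left cut,
\[
\frac{|\tilde k-k|}{m}\longrightarrow
\frac1\pi\int_{a_1}^{a_2}\frac{dx}{\sqrt{\prod_j|x-a_j|}}\in(0,\infty).
\]
Since $\tilde k-k$ is an integer, it is nonzero and $m$ stays away from zero.

If $|y|<c$, evaluate eq.~(\ref{pair}) at $z=y$, as Lemma~\ref{outlier} allows.
Since $Y(y)=0$, this gives $x_*=y$.

Now let $y=c$ and $m\to0$; the case $y=-c$ is its mirror image. Take $\xi$ as in
eq.~(\ref{eig}). Along a subsequence one of two cases holds.

\emph{Case 1: $|\xi|^2=O(\tau m^2)$.} For nonreal $z$ we have $\tilde P/P\to1$,
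because $|\ln(\tilde P/P)|\le m/|\im z|$. Also
$m\phi\,\tilde P/P=\sum_i\xi_i/(z-\lambda_i)^2$. The Cauchy--Schwarz inequality
and eq.~(\ref{pair}) give, in the limit,
\[
\left|\frac{z-x_*}{Y(z)}\right|^2\le{\rm const}\int\frac{d\nu_c(s)}{|z-s|^4}.
\]
Put $z=c+i\epsilon$. The density of $\nu_c$ vanishes like $(s-c)^{3/2}$, so the
right side is $O(\epsilon^{-3/2})$. Since $|Y|^2$ is of order $\epsilon^3$, it
follows that $x_*=c$.

\emph{Case 2: $\tau m^2/|\xi|^2\to0$.} Put $\eta=\xi/|\xi|$. By stability and
eq.~(\ref{eig}),
\begin{equation}\label{stab}
0\le\eta\cdot H\eta=m\sum_i(x_0-\lambda_i)\eta_i^2=O(m).
\end{equation}
I claim that the weights $\eta_i^2$ concentrate at $c$. Apply stability to the
vector with entries $|\eta_i|$. The off-diagonal entries of $H$ are below
$-{\rm const}\cdot\tau$, so
\[
\tau\Bigl(\sum_i|\eta_i|\Bigr)^2\le\tau\Bigl(\sum_i\eta_i\Bigr)^2+O(m)
\longrightarrow0 .
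\]
For an interval $I$ containing $n_I$ charges, let $\mathcal D_I$ be the sum of
$\tau(\eta_i-\eta_j)^2/(\lambda_i-\lambda_j)^2$ over the pairs $i<j$ in $I$. Then
\[
\tau n_I\sum_{\lambda_i\in I}\eta_i^2
\le|I|^2\mathcal D_I+\tau\Bigl(\sum_{\lambda_i\in I}\eta_i\Bigr)^2
=|I|^2\mathcal D_I+o(1).
\]
By eqs.~(\ref{hess}) and (\ref{stab}), the sum of $\mathcal D_I$ over disjoint
intervals is bounded by a constant.

Fix $\epsilon>0$. The zeros $a_1,a_2,a_4$ of $\Delta_c$ are simple. For small
$\delta$ we can therefore cover a neighbourhood of
$[a_1,a_2]\cup[c+\epsilon,a_4]$ by finitely many disjoint intervals with
$|I|\le\delta$ and $\nu_c(I)\ge C_\epsilon\delta^{3/2}$, where $C_\epsilon>0$.
Since $\tau n_I\to\nu_c(I)$, the total weight on these intervals has upper limit
$O(\delta^{1/2}/C_\epsilon)$. Letting $\delta\to0$ and using Lemma~\ref{outlier}
proves the claim. Eq.~(\ref{stab}) now gives $x_*\ge c$.

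In both cases $x_*\ge c$. Exchanging the two solutions reverses the sign of $m$
and leaves $x_0$ unchanged, so the stability of $\tl$ gives $x_*\le c$ in the same
way.
\end{proof}

\subsection{Existence of Minima and the Final Count}

\begin{lemma}\label{exist}
If $k/N\to f(y)$ with $|y|<c$, then for large $N$ there is a local minimum with
$k$ negative charges.
\end{lemma}

\begin{proof}
This is the usual argument for Fekete points \cite{st}. Enlarge the two cuts of
$\nu_y$ slightly to closed intervals $K_\pm$ that contain neither $0$ nor $y$. On
each $K_\pm$ the function $\Phi$ of eq.~(\ref{Phi}) is constant on the cut and
larger elsewhere. Minimize $E$ with $k$ charges in $K_-$ and $L-k$ in $K_+$.

Let $\mathcal I(\nu)=\int V\,d\nu-\iint\ln|x-s|\,d\nu\,d\nu$. Averaging $E$ over
independent charges drawn from the two parts of $\nu_y$ gives
$\limsup\tau\min E\le\mathcal I(\nu_y)$. By lower semicontinuity, any limit $\nu$
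of the minimizers has $\mathcal I(\nu)\le\mathcal I(\nu_y)$. On the other hand,
$\mathcal I(\nu)-\mathcal I(\nu_y)$ is the sum of $\int\Phi\,d(\nu-\nu_y)\ge0$ and
the logarithmic energy of the neutral measure $\nu-\nu_y$, which is positive
unless $\nu=\nu_y$. So the minimizers converge to $\nu_y$.

Suppose that infinitely often a charge $\lambda_i$ sits at a given endpoint $x$
of, say, $K_+$. Then $x$ minimizes
$\Phi_N(s)=V(s)-2\tau\sum_{j\ne i}\ln|s-\lambda_j|$ on $K_+$, and
$\liminf\Phi_N(x)\ge\Phi(x)$. The restriction of $\nu_y$ to $K_+$ has a continuous
logarithmic potential. So the mean of $\Phi_N$ with respect to it tends to the
value of $\Phi$ on the cut, which is less than $\Phi(x)$. This is a contradiction,
and the minimizer is a local minimum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}(b)]
By Section~\ref{limits}, any sequence of solutions along which $k/N$ converges
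tends to the unique $\nu_y$ with $f(y)=\lim k/N$. Fix a small $\epsilon>0$. By
Lemmas~\ref{sep} and \ref{exist} and compactness, for large $N$ each integer $k$
with
\[
T_-+\epsilon\le k/N\le T-T_--\epsilon
\]
belongs to exactly one stable solution, and this solution is a local minimum.

For the other stable solutions, $\tau\sum_i\lambda_i$ lies within
$\omega(\epsilon)+o(1)$ of the first moment of $\nu_c$ or of $\nu_{-c}$, where
$\omega(\epsilon)\to0$ as $\epsilon\to0$. Two sequences with $m\to0$ have the same
limit measures, so by Lemma~\ref{sep} the sums $\sum_i\lambda_i$ of distinct stable
solutions differ by at least a fixed positive constant. The remaining stable
solutions therefore number $O(\omega(\epsilon)N)+o(N)$.

Letting $\epsilon\to0$, the stable solutions and the local minima both number
$(T-2T_-)N+o(N)=\kappa L+o(L)$. By Theorem~\ref{chain}(c), the total number of
solutions is at least twice the number of local minima, less one, and at most
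twice the number of stable solutions. This proves (b).
\end{proof}

\section{Conclusions}

The truncated effective potential of a model (\ref{pot}) has no more stable
solutions than there are ways of distributing $L$ charges among $p+r$ wells, even
when the wells are shallow or have merged. For the quartic model the landscape is
a single chain of at most $2L+1$ stationary points, ordered by
$\Tr J=\sum_nS_n$. In the symmetric double well the chain has length of order $L$
throughout the two-cut phase, and at large $N$ it is a single point inside the
one-cut phase. The exponentially many moment sequences of ref.~\cite{deo2} thus
cannot be matched with distinct minima of this landscape.

These results concern the cutoff $R_L=0$. Other boundary conditions are not
treated, nor is the count at the critical point $T=1/4$. For $p\ge3$ the sum rule
says nothing about unstable solutions. Placing at most one charge on each barrier
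suggests that the total for a polynomial potential is at most the Delannoy number
$\sum_j\binom{p-1}{j}\binom{L-j+p-1}{p-1}$. Theorem~\ref{chain} proves this for
$p=2$, and I leave it open for larger $p$.

\end{document}
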